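# Ten Vertices Detect Mutation-Acyclicity of Quivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutation-acyclicity passes to full subquivers, so it can be refuted by finding a small non-mutation-acyclic subquiver somewhere in a mutation class. We prove that this method always succeeds with subquivers on at most 10 vertices, whatever the rank and the arrow weights of the original quiver. The number 10 is optimal. It can be replaced by 4 if no arrow of weight one occurs in the mutation class. The proof uses the representation theory of quivers and no computer calculation.

## 1. Introduction

Many classes of combinatorial objects are recognized by the absence of small forbidden configurations. For example, Felikson, Shapiro, and Tumarkin showed that a quiver has a finite mutation class exactly when all its subquivers on at most 10 vertices do [FeST, Theorem 7.5].

In this paper, we prove a statement of this kind for *mutation-acyclic* quivers, those that can be mutated to a quiver without oriented cycles. Their cluster algebras are governed by hereditary algebras, which is why one wants to recognize them.

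Armstrong-Williams, Hirst, Jackson, and Lee proposed such a criterion for quivers with 4 vertices and weights at most 2 [AHJL1, Theorem 2.9]. It said that, with one exception, the failure of mutation-acyclicity is visible on three vertices of some quiver in the mutation class. They later found that this statement is incorrect, corrected it, and proved that mutation-acyclicity is decidable in rank 4 [AHJL2]. To our knowledge, no bound on the size of the obstructions was known in higher rank.

Our result, Theorem 2.4, needs no restriction on the rank or the weights: a quiver is non-mutation-acyclic if and only if some quiver in its mutation class has a non-mutation-acyclic full subquiver on at most 10 vertices. There are no exceptions, and no smaller number works.

We write a minimal counterexample as an acyclic quiver with one added vertex, chosen to minimize two invariants, and follow the added vertex through source and sink mutations. Studying an extremal exceptional object through its perpendicular category is an idea from Happel's classification of hereditary categories [H2]. Following a vector through source and sink mutations is close to Ringel's cluster-additive functions [R2].

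In §2 we recall earlier results, state the theorem, and list the tools we quote. In §3 we reduce the theorem to three cases, which are settled in §4. We close with some remarks in §5.

## 2. Background

### 2.1. Quiver Mutation-Acyclicity

**Definition 2.1.** A *quiver* $Q$ is given by a skew-symmetric integer matrix $(b_{ij})$, with $b_{ij}$ arrows $i\to j$ when $b_{ij}>0$. *Mutation* at $k$ negates row and column $k$ and adds $\frac12(|b_{ik}|b_{kj}+b_{ik}|b_{kj}|)$ to every other entry $b_{ij}$. We write $[Q]$ for the mutation class, and call $Q$ *mutation-acyclic* if $[Q]$ contains an acyclic quiver.

Subquivers are always full. A *cycle* is a cycle of the underlying simple graph, and a *leaf* is a vertex incident with exactly one arrow. The *successors* of $u$ are the ends of directed paths from $u$, including $u$. A *reflection* is a mutation at a source or sink. If the only arrows at $k$ are two simple arrows $i\to k\to j$, *contracting* $k$ means mutating at $k$ and then deleting it.

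**Definition 2.2.** A *minor* of $Q$ is a subquiver of a member of $[Q]$. It is *proper* if it has fewer vertices than $Q$. We call $Q$ *critical* if it is non-mutation-acyclic and all its proper minors are mutation-acyclic.

#### 2.1.1. Known Results in Rank 3 and 4

**Theorem 2.3** ([BMR], [BBH]). *Minors of mutation-acyclic quivers are mutation-acyclic. A rank 3 quiver is non-mutation-acyclic exactly when it is an oriented triangle with weights $a,b,c\ge2$ and $a^2+b^2+c^2-abc\le4$.*

In this language, the criterion of [AHJL1] asserted that the dreaded torus is the only critical quiver with 4 vertices and weights at most 2. See [AHJL2, §6] for its correction.

#### 2.1.2. Mutation-Acyclicity in Arbitrary Rank

**Theorem 2.4.** *Let $Q$ be any quiver.*

1. *$Q$ is non-mutation-acyclic if and only if it has a non-mutation-acyclic minor with at most 10 vertices.*
2. *The number 10 cannot be lowered.*
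3. *If no member of $[Q]$ has an arrow of weight one, then 10 can be replaced by 4. This applies whenever the weights of $Q$ have a common factor greater than one.*

The proof is completed in §4.6.

### 2.2. Representations and Cluster Categories

We work over $\mathbb C$. For an acyclic quiver, $P_i,I_i,S_i$ are the projective, injective, and simple modules, and $\tau$ is the Auslander–Reiten translation. The Euler form is
$$\langle d,d'\rangle=\sum_i d_id'_i-\sum_{i\to j}d_id'_j .$$
We write $e_i$ for a unit vector, $\mathbf 1_W$ for the all-ones vector on $W$, and $\delta$ for the null root of an affine quiver. A vector $x$ is also read as the linear form $x(N)=\sum x_i\dim N_i$. The *thin module* on a subtree has $\mathbb C$ at its vertices and identities on its arrows.

For a quiver $A$ and $x\in\mathbb Z^A$, let $A[x]$ be obtained by adding a vertex $r$ with $b_{ri}=x_i$. Mutations of $A$ act on $x$ through $A[x]$. We use the following results.

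**(F1) Clusters** [BMRRT, BMR, CK, IY]. For $H$ acyclic, $[H]$ consists of the quivers of the cluster-tilting objects (*clusters*) in the cluster category of $H$. Every basic rigid object extends to a cluster, and the clusters containing it are connected by mutations of the other summands. Deleting vertices corresponds to Calabi–Yau reduction. The clusters with acyclic quiver are the *slices* of the transjective component, and they are connected by reflections.

If $H$ is connected and non-Dynkin, the transjective component consists of the objects $\tau^kP_i$, where $\tau P_i=P_i[1]$ and $\tau^2P_i=I_i$. Write $Y\leadsto X$ if it contains a path from $Y$ to $X$, possibly of length zero. A set of transjective objects lies on a slice exactly when $Y\leadsto\tau X$ for no two members $X,Y$.

**(F2) Generic objects** [DK, DF, P]. Let $T$ be a cluster with quiver $A$, and let $x\in\mathbb Z^A$. Let $M(x)$ be the cone of a general map $\bigoplus_{x_i<0}T_i^{-x_i}\to\bigoplus_{x_i>0}T_i^{x_i}$. Then $x$ is the sum of the indices of the indecomposable summands of $M(x)$. These indices are sign-coherent, and the summands are generic and have no extensions with each other. The decomposition is compatible with mutation. We call a sum of some of these indices a *part* of $x$.

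For $A$ acyclic, $M(x)$ is the sum of a general representation and shifted projectives. A module $M$ has index $\langle M,-\rangle$, and $P_i[1]$ has index $-e_i$.

**(F3) Perpendicular categories** [GL, St, Ke, ABS]. Let $E$ be a non-projective exceptional module over a connected acyclic quiver, with almost split sequence $0\to\tau E\to M\to E\to0$. The Bongartz complement of $E$ is a projective generator of $E^\perp\simeq\operatorname{mod}\mathbb CA$, with $A$ acyclic, and $M\in E^\perp$. The endomorphism algebra of the Bongartz completion is the one-point extension of $\mathbb CA$ by $M$. Hence this cluster has quiver $A[\langle M,-\rangle]$.

If $E$ is regular of quasi-length $t$, then $A$ is the disjoint union of a connected non-Dynkin quiver and a quiver of type $A_{t-1}$, and $M$ is a brick on each component.

**(F4) Coxeter transformations** [R1, PT, Ke]. Let $\chi_H(t)=\det(1-t\tau^{-1})$ on the Grothendieck group, and let $\rho(H)$ be the spectral radius of $\tau$. It equals 1 for Dynkin and affine quivers. If $H$ is connected and wild, then $\rho>1$ and $1/\rho$ is a simple root of $\chi_H$. In that case $\rho^{-j}\langle\tau^jM,N\rangle$ has a negative limit whenever $M,N$ are indecomposable, $M$ is not preprojective, and $N$ is not preinjective.

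**(F5) Companions** [Se1, Se2, ST]. An *admissible companion* of $Q$ is a symmetric matrix with diagonal entries 2 and other entries $\pm b_{ij}$, such that a chordless cycle is oriented exactly when it carries an odd number of positive entries. It is unique up to changing signs of basis vectors. If $Q\in[H]$ with $H$ acyclic, it exists and is the Gram matrix of a basis of real roots of $H$.

**(F6) Roots** [Ka, C+]. A positive imaginary root $\xi$ is the dimension vector of a regular indecomposable module. Its Weyl group conjugates are positive, so $\langle\xi,N\rangle\ge0$ for preinjective $N\neq0$. This is strict if $\xi$ is sincere and $2\xi_i\le\sum_j|b_{ij}|\xi_j$ for all $i$, since the conjugates are then $\ge\xi$. If $W$ is connected and has a cycle or a multiple arrow, then $\mathbf 1_W$ is an imaginary root.

Call a quiver *over-extended* if it is an affine quiver with a leaf attached at a vertex $v$ with $\delta_v=1$. Call a connected wild quiver *hyperbolic* if its proper connected subquivers are Dynkin or affine. The hyperbolic quivers with at least 9 vertices are the over-extensions of $\tilde A_7,\tilde D_7,\tilde E_7,\tilde D_8,\tilde E_8$.

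## 3. One-Vertex Extensions

### 3.1. Good Vectors

**Definition 3.1.** Let $A$ be mutation-acyclic. A vector $x\in\mathbb Z^A$ is *good* if mutations at vertices of $A$ make $A[x]$ acyclic, and *bad* otherwise.

In an acyclic $A[x]$, reflections at the predecessors of $r$ make $r$ a source. So $x$ is good exactly when the summands of $M(x)$ lie on a slice. If $A[x]$ is mutation-acyclic, then by (F1) it is also equivalent that the object $T_r$ at $r$ is transjective.

**Lemma 3.2.** *If $y$ is a part of $x$ and $W\subset A$, then $y|_W$ is a part of $x|_W$. Parts and restrictions of good vectors are good.*

*Proof.* Factoring out the deleted summands of $T$ is a full additive functor on $\operatorname{add}T$. It therefore preserves general maps and direct sums, which gives the first claim. Parts of good vectors are clearly good.

For restrictions, it suffices to delete one vertex $k$ from a connected $A[x]$. Choose the slice in which $T_r=P_r$ and $r$ is the only source. Then $P_r$ is sincere, so $T_k$ is a module. As $\operatorname{Ext}^1(T_k,P_r)=0$, the Bongartz completion of $T_k$ contains $P_r$. Its quiver is acyclic once $k$ is deleted, by (F3), or trivially if $T_k$ is projective. By (F1) it is reached without mutating $r$ or $k$. ∎

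Let $W$ be connected, acyclic, and non-Dynkin. Call $\tau^kP_i$ *positive* if $k\le0$ and *negative* if $k\ge1$. A good vector splits accordingly into parts $x=x^++x^-$. We call $x$ positive if $x^-=0$, and negative if $x^+=0$. These words do not refer to the signs of its entries.

**Lemma 3.3.** *Let $x$ be good on $W$.*

1. *$x^+\ne0$ if and only if $x(N)>0$ for some non-preinjective indecomposable $N$. In that case any summand of $M(x^+)$ serves as $N$. Likewise, $x^-\ne0$ if and only if $x(N)<0$ for some non-preprojective indecomposable $N$.*
2. *Let $V\subset W$ be connected and non-Dynkin. An indecomposable that is not preinjective (preprojective) over $V$ is not so over $W$, and $(x|_V)^\pm=x^\pm|_V$.*
3. *If $P_u$ is a summand of $M(x)$, then $x^-$ vanishes at every successor of $u$.*

*Proof.* (1) Negative vectors are $\le0$ on non-preinjectives, and positive vectors are $\ge0$ on non-preprojectives. Conversely, rigidity of $M(x)$ gives $x(N)>0$ for a positive summand $N$. With the Auslander–Reiten formula, it gives $x(\tau Y)<0$ for a negative summand $Y$.

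(2) An indecomposable is non-preinjective exactly when it has nonzero maps to infinitely many indecomposables, and dually. Now apply (1) and Lemma 3.2 to $x^\pm|_V$.

(3) Let $Y$ be a negative summand and $j$ a successor of $u$. Since $P_j\leadsto P_u$, we cannot have $Y\leadsto\tau P_j$. So $Y$ and $P_j$ lie on a slice, and the index of $Y$ vanishes on $P_j$. These $P_j$ span the same lattice as the corresponding $S_j$. ∎

### 3.2. Two Invariants

For $A$ acyclic, put
$$h(A)=\beta(A)+\sum_{\alpha}(\nu(\alpha)-1).$$
Here $\beta$ is the first Betti number of the underlying multigraph, and $\nu(\alpha)$ counts the directed paths parallel to the arrow $\alpha$. This number is $\dim HH^1(\mathbb CA)$ [H1]. Deleting a vertex does not increase $h$, and decreases it if the vertex lies on a cycle or a multiple arrow. Attaching a leaf does not change $h$. Both $h$ and $\rho$ are invariant under reflections, so they are defined for all mutation-acyclic quivers.

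**Lemma 3.4.** *Deleting a vertex from a connected wild acyclic quiver strictly decreases $\rho$. Moreover, let $A$ be acyclic, $x$ bad, and $B=A[x]$ connected and mutation-acyclic. Then:*

1. *$A$ has exactly one non-Dynkin component, and on it $M(x)$ is indecomposable and regular.*
2. *$h(B)\le h(A)$, strictly if $M(x)$ is not rigid.*
3. *Either $B$ has affine type, or $1<\rho(B)<\rho(A)$.*

*Proof.* As $x$ is bad, $E=T_r$ is regular. By (F1) we may pass to the cluster of (F3), where $x=\langle M,-\rangle$. The dimension vector of a brick is a Schur root, so $M(x)$ is indecomposable on each component. A single transjective object is good, and (1) follows.

The one-point extension is derived equivalent to a path algebra, so its $HH^2$ vanishes. Also $\dim\operatorname{End}M$ is the number of components of $A$. Happel's long exact sequence [H1] thus gives $h(B)=h(A)-\dim\operatorname{Ext}^1(M,M)$. A rigid $M$ is generic, so (2) follows.

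Now let $E$ be any exceptional module over a connected wild $H$. Extend a basis of $K_0(E^\perp)$ by $E$; the last coordinate function is $\langle E,-\rangle$. Cramer's rule for the form $\langle v,w\rangle+t\langle w,v\rangle=\langle(1-t\tau^{-1})v,w\rangle$ gives the standard identity
$$\frac{\chi_{E^\perp}(t)}{\chi_H(t)}=\sum_{j\ge0}\langle E,\tau^{-j}E\rangle\,t^j .$$
Put $\rho=\rho(H)$. If $E$ is regular, the series starts at 1 and tends to $-\infty$ as $t\uparrow1/\rho$, by (F4). So $\chi_{E^\perp}$ has a root in $(0,1/\rho)$, which gives (3).

If $E=P_i$, the coefficients are nonnegative and grow like $\rho^j$. The series is then positive on $[0,1/\rho)$ and has a pole at the simple root $1/\rho$ of $\chi_H$. Hence $\chi_{H\setminus i}$ has no root in $[0,1/\rho]$, which gives the first claim. ∎

### 3.3. The Extremal Choice

Let $Q$ be critical with $n=m+1$ vertices. It is connected. Among its minors with $m$ vertices, choose $A$ with $(h,\rho)$ lexicographically least. This is possible because only finitely many acyclic quivers on $m$ vertices have a given $h$. After mutating, $A$ is acyclic and $Q=A[x]$ with $x$ bad. We keep this notation from now on.

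Call a double arrow $1\Rightarrow2$ *balanced* if $b_{s1}=b_{2s}\ge0$ for all other vertices $s$.

**Proposition 3.5.** *One of the following holds.*

- **(I)** *Some member of $[Q]$ has a balanced double arrow.*
- **(II)** *$A$ is connected and Dynkin or affine, and $M(x)$ has a transjective summand.*
- **(III)** *$A$ is connected and wild. After any sequence of reflections of $A$, the restriction of $x$ to every proper subquiver is good.*

*Proof.* Suppose $\rho(A)>1$ and, after some reflections, $x|_{A\setminus i}$ is bad. Apply Lemma 3.4 to the component of $r$ in $Q\setminus i$. The other components of $Q\setminus i$ are proper subquivers of the component of $i$ in $A$. We obtain $h(Q\setminus i)\le h(A)$ and $\rho(Q\setminus i)<\rho(A)$, contradicting minimality. So all proper restrictions are good. As $x$ is bad, $A$ is connected, and (III) holds.

Suppose $\rho(A)=1$, and let $A_1$ be a component on which $x$ is bad. We use the standard fact that double arrows in quivers of affine type are balanced. If $A_1\ne A$, then Lemma 3.4 shows that $A_1$ and $A_1[x]$ have affine type. Mutate $A_1$ until it has a double arrow. Then (I) holds.

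Finally, let $A$ be connected and suppose (II) fails. Then $A$ is affine and $M(x)$ is regular. Extend its rigid summands to a regular rigid module with $m-2$ distinct summands, and then to a cluster. The last two vertices form a double arrow. On it the rigid summands have index $(0,0)$ and the homogeneous ones have index $(1,-1)$. So (I) holds. ∎

## 4. Results

In §§4.1–4.5 we assume $n\ge11$, that is $m\ge10$, and exclude each case of Proposition 3.5.

### 4.1. Double Arrows: Reduction to Stars

Let $\Gamma$ be a connected quiver with a source 2 whose arrows are simple, and let $S$ be the set of neighbors of 2. The *double* $\widehat\Gamma$ has a new vertex 1, a double arrow $1\Rightarrow2$, and an arrow $s\to1$ for each $s\in S$. Doubling commutes with mutations outside $S\cup\{2\}$. A *fork* at a vertex is a pair of non-adjacent neighbors, each joined to it by a simple arrow.

**Lemma 4.1.** *$\widehat\Gamma$ is non-mutation-acyclic if $\Gamma$ has a multiple arrow, or is acyclic and non-Dynkin. If $\Gamma$ is a path of positive length from 2 with a fork at its far end, then $\widehat\Gamma$ has a non-mutation-acyclic minor on 5 vertices.*

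*Proof.* Suppose $\widehat\Gamma$ is mutation-acyclic, and take roots $v_i$ as in (F5) with $(v_1,v_2)=2$. The oriented triangles force $(v_1,v_s)=(v_2,v_s)$, so $v_1-v_2$ lies in the radical. All $v_1+k(v_1-v_2)$ are roots, so the coordinates of $v_1-v_2$ have one sign. The Cartan matrix is therefore affine, and the $v_i$ with $i\ne1$ have a positive definite Gram matrix. This proves the first claim.

In the second case, reflections and contractions reduce $\Gamma$ to $2\to s$, $s\to z_1$, $s\to z_2$. Mutate the double at $s$ and then at $z_1$. The result is the oriented square $s\to z_1\to2\to z_2\to s$ together with $1\to s$ and $1\to2$. It has three chordless cycles, exactly one of them oriented, and each edge lies on two of them. So it has no admissible companion. ∎

**Proposition 4.2.** *Case (I) does not occur.*

*Proof.* By Theorem 2.3, all $b_{2s}\le1$. So we may assume $Q=\widehat\Gamma$, where $\Gamma=Q\setminus1$ is mutation-acyclic.

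No such $\Gamma$ contains a path from 2 ending in a fork, by Lemma 4.1. Nor can it contain a chordless cycle through 2, or a path from 2 ending in an acyclic triangle or in a multiple arrow (joined to one or both of its ends). Indeed, by Lemma 4.1 and criticality, such a subquiver would be all of $\Gamma$. It would then have two adjacent vertices of degree two outside $S\cup\{2\}$. After a reflection if necessary, one of them could be contracted, giving a smaller quiver of the same kind. Its double would be a non-mutation-acyclic proper minor.

Consider the vector $\sum_{s\in S}e_s$ on $\Gamma\setminus2$, whose generic object is $\bigoplus_{s\in S} T_s$. Suppose it is bad. By Lemma 3.4(1), some component $D$ contains exactly one $s\in S$, and $T_s$ is regular. By the same lemma, $D\setminus s$ is not of finite type, so mutations inside it create a multiple arrow [FZ]. A minimal connected subquiver containing 2 and a multiple arrow is of a kind just excluded.

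So the vector is good, and mutations outside $S\cup\{2\}$ make $\Gamma$ acyclic. By the exclusions above, $\Gamma$ is a simply laced star with center 2. If it is not Dynkin, it contains an affine star with the same center and at most 9 vertices, whose double is a non-mutation-acyclic proper minor. If it is Dynkin, it has type $A$ or $D$. Then $Q$ comes from an annulus or a twice-punctured disc and is mutation-acyclic [FoST]. Both are contradictions. ∎

### 4.2. Dynkin and Affine Quivers: Removing a Marked Point

**Proposition 4.3.** *Case (II) does not occur.*

*Proof.* Homogeneous modules have extensions with every transjective object, so $M(x)$ is rigid. Since $m\ge10$, its summands are compatible tagged arcs in a polygon, a once-punctured disc, an annulus, or a twice-punctured disc [FoST]. These surfaces have $m+3$, $m$, $m$, and $m-3$ boundary marked points.

An arc is *peripheral* if it cuts off an unpunctured disc, its *cap*. A *radius* joins the boundary to a puncture. In the affine types, the regular arcs are the peripheral ones and those joining the two punctures.

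The triangulations with acyclic quiver are strips of triangles, each with a boundary side. In the annulus the strip closes up. Otherwise each end is an ear or a once-punctured digon with a boundary side. Since $M(x)$ does not extend to such a strip, it contains one of the following bad collections $U$:

- in the polygon, three diagonals with disjoint caps;
- in the once-punctured disc, two peripheral arcs with disjoint caps, or two radii with distinct non-adjacent endpoints;
- in the affine types, a transjective arc and a regular arc, or two radii at one puncture that cut off an unpunctured sector containing a further marked point.

Reserve the boundary endpoints of $U$ and one marked point inside each cap or sector involved. This reserves at most 9, 6, and 5 points respectively. So some unreserved point lies on a boundary component with at least two points.

Mutate to a triangulation containing $U$ and the ear arc around that point, and delete the ear arc. We obtain a proper minor $A'[x']$ with $A'$ connected. By Lemma 3.2, $M(x')$ contains $U$, which is still bad and has a transjective member. This contradicts Lemma 3.4(1). ∎

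### 4.3. Wild Quivers: Following a Regular Summand

We are left with case (III). A *window* is a proper connected non-Dynkin subquiver of $A$. Being a window depends only on the vertex set, not on reflections.

**Proposition 4.4.** *$M(x)$ has a regular summand.*

*Proof.* Otherwise it has transjective summands $X,Y$ with $Y\leadsto\tau X$ and $\operatorname{Ext}^1(X,Y)=0$.

Suppose $A$ has no leaf. Then every almost split sequence of preprojectives has at least two middle terms. By induction from the projectives, all irreducible maps between preprojectives are injective. Translating $Y$ and $\tau X$ among the preprojectives gives $\operatorname{Hom}(Y,\tau X)\ne0$, a contradiction. So $A$ has a leaf.

Reflect until $X=P_i$ and $i$ is the only source. Then $Y$ is negative; let $y$ be its index. Call a subquiver *rooted* if $i$ is its only source. A rooted window could be enlarged to a rooted window $A\setminus k$, on which $y$ vanishes by Lemmas 3.2 and 3.3. Then $Y=P_k[1]$, which has extensions with the sincere module $P_i$. So no window is rooted.

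If some leaf differs from $i$, deleting it leaves a rooted quiver, so $A$ is a tree. In a tree every connected subquiver containing $i$ is rooted, so the only window with $m-1$ vertices is $A\setminus i$. Thus in all cases $i$ is a leaf, say $i\to v$, and $A\setminus i$ is a window.

After mutation at $i$, the index of $X$ is $e_v-e_i$, and $Y$ is still negative. Every vertex of $A\setminus i$ is a successor of $v$, so Lemma 3.3(3) shows that $Y$ now has index $-e_i$. Before the mutation, therefore, $y=e_i-e_v$ and $Y=S_i=\tau^2P_i$.

Follow the path from $i$ to the first vertex incident with at least three arrows. If the path ends there in a fork, we get a proper subquiver of type $D$. On it $e_i$ and $e_i-e_v$ are two disjoint ears, so $x$ is bad there, contradicting (III).

Otherwise the path ends in a triangle or a multiple arrow. The resulting subquiver is rooted, so it is all of $A$. Contract the third vertex of the path. In this proper minor, $P_i$ and $\tau^2P_i$ are still summands, contradicting Lemma 3.4(1). ∎

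Fix an indecomposable regular summand $R$ of $M(x)$, and from now on let $y$ be its index. Then $y$ is good on all proper subquivers. It is $\le0$ on projectives and $\ge0$ on injectives. In particular,
$$y_j\le0\text{ at a sink},\qquad y_j\ge0\text{ at a source}.\tag{1}$$
All this persists under reflections. Call a window $W$ *active* if $(y|_W)^+\ne0$. By Lemma 3.3, a window containing an active window is active.

A reflection of $A$ at $j\in W$ does not affect whether $W$ is active. Indeed, the only summands that change type are $P_j[1]$ at a source and $P_j$ at a sink, and (1) excludes both.

**Lemma 4.5.** *Let $\mathcal W$ be a nonempty family of windows, closed under enlargement. After reflections, $A$ has a unique sink $\ell$, the window $J=A\setminus\ell$ is the only active member of $\mathcal W$, and mutation at $\ell$ makes $J$ inactive. In particular, $s:=-y_\ell>0$.*

*Proof.* A source mutation outside $W$ adds a vector with nonnegative entries to $y|_W$. By Lemma 3.3(1), source mutations therefore preserve activity.

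A full round of source mutations replaces $R$ by $\tau^{-1}R$. Let $N$ be an indecomposable $W$-module whose dimension vector is an imaginary root. For large $j$, (F4) gives $\langle\tau^{-j}R,N\rangle=-\langle\tau^{j-1}N,R\rangle>0$, so $W$ is active for $\tau^{-j}R$.

Also $\langle\tau^jR,N\rangle<0$, so for $\tau^jR$ there is a negative summand on $W$. Only finitely many preprojective $W$-modules share a slice with a negative object, and $\langle\tau^jR,-\rangle$ is eventually negative on each of them. By Lemma 3.3(1), $W$ is inactive for $\tau^jR$.

Start with an active member of $\mathcal W$, and perform sink mutations as long as some member can be kept active. This stops, because an infinite sequence of sink mutations eventually passes every slice.

At the end, let $W\in\mathcal W$ be active and let $\ell$ be any sink. Mutation at $\ell$ deactivates $W$, so $\ell$ lies outside $W$ and is adjacent to it. If $W\cup\ell\ne A$, this larger window would stay active. Hence $W=A\setminus\ell$, and both $W$ and $\ell$ are unique. ∎

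In this situation, write $M(y|_J)=M^+\oplus M^-$ and $y|_J=y^++y^-$. Since $\ell$ is a sink, $M(y|_J)$ is a module with the dimension vector of $R|_J$.

**Lemma 4.6.** *We have $M^-=0$ if $\ell$ has only one neighbor. We also have $M^-=0$ if $P_u$ is a summand of $M^+$ and every neighbor of $\ell$ is a successor of $u$.*

*Proof.* Over $J$, every summand $Y$ of $M^-$ satisfies $Y\leadsto\tau P_v$ for some neighbor $v$ of $\ell$. Otherwise source mutations at non-neighbors of $\ell$ would turn $Y$ into $P_j[1]$ with $j$ a source, contradicting (1). Dually, every summand $X$ of $M^+$ satisfies $P_{v'}\leadsto X$ for some neighbor $v'$. Under either hypothesis we get $Y\leadsto\tau X$ for some summand $X$, which is impossible on a slice. ∎

### 4.4. Wild Quivers: The Over-Extended Case

**Proposition 4.7.** *$A$ is not over-extended.*

*Proof.* Suppose $A=J\cup\ell$, with $J$ affine and $\ell$ a leaf at $v$, where $\delta_v=1$. Apply Lemma 4.5 to $\{J\}$. By Lemma 4.6, $y|_J$ is positive. Its mutation $y|_J-se_v$ is negative, and it is nonzero because $se_\ell$ is not the index of a regular module. So $a:=y(\delta)$ satisfies $0<a<s$.

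Let $N$ be a simple regular $J$-module with $N_v=0$. The two vectors agree on $N$, so $y(N)=0$, and hence $\operatorname{Hom}(M^+,N)=0$. In a tube of rank $p$, these $N$ generate a wing of type $A_{p-1}$. Let $V$ be a sum of tilting objects of these wings, and put $T'=\tau^{-1}V$. Then $T'^\perp$ has rank two and contains the homogeneous modules, so it is a Kronecker category. It also contains $P_v$ and $M^+$.

Let $L$ be the preprojective following $P_v$ in this category. The cluster $P_v\oplus L\oplus T'$ of $J$ is reached without mutating $v$, so the arrows of $Q$ at $\ell$ do not change. By the proof of Lemma 4.6, no summand of $M^+$ strictly precedes $P_v$. So $M^+$ has a presentation in $\operatorname{add}(P_v\oplus L)$, with index $\alpha[L]+(a-\alpha)[P_v]$ for some $\alpha\ge0$. Deleting $T'$ leaves
$$A'=(v'\Rightarrow v\to\ell),\qquad y'=(\alpha,\ a-\alpha,\ -s).$$

We claim that $y'$ is bad. It is positive on the double arrow, so if it were good, its negative part would be a multiple of $-e_\ell$. But $y'(I_\ell)=\alpha+a-s=\dim R_\ell\ge0$, so that part would vanish. This contradicts $y'(\mathbf 1_{A'})=a-s<0$.

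By Lemmas 3.2 and 3.4(1), $y'$ is the whole restriction of $x$. Hence $A'[y']$ is a proper minor of $Q$. Let $B$ be an acyclic quiver in its class. By Lemma 3.4, $h(B)\le h(A')=3$ and $\rho(B)<\rho(A')$. If $B$ had a multiple arrow, the first inequality would force it to contain a reorientation of $A'$, contradicting the second.

So the underlying graph of $B$ is simple. Its four eigenvalues have sum 0 and sum of squares at most 12, so at most one of them is $\ge2$. Thus the Cartan form of $B$ is not negative semidefinite on any plane.

On the other hand, border the Cartan matrix of $A'$ by $(e_r,e_i)=-y'_i$. This is an admissible companion of $A'[y']$, as one checks for each sign of $a-\alpha$. Put $\xi=e_{v'}+e_v$ and $\eta=e_r-ae_\ell$. Then
$$(\xi,\xi)=(\xi,\eta)=0,\qquad(\eta,\eta)=2-2a(s-a)\le0.$$
This contradicts (F5). ∎

### 4.5. Wild Quivers: The Remaining Cases

Let $\mathcal W$ consist of the windows that contain a window with at most $m-2$ vertices. Every other window is affine with $m-1$ vertices. By Proposition 4.7 and (F6), $A$ is not hyperbolic, so $\mathcal W\neq\emptyset$. Apply Lemma 4.5.

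The window $J$ contains a window of the form $J\setminus u$. All windows properly contained in $J$ are inactive, so $y^+$ vanishes on them. Hence $y^+=ce_u$ with $c>0$, and none of these windows contains $u$. Consequently:

> (∗) For every window $H\subsetneq J$, the quiver $J$ is the union of $H$ and a shortest path from $u$ to $H$.

Moreover, $u$ is a leaf of $J$. It lies on no multiple arrow of $J$. If it had two neighbors in $J$, it would lie on a chordless cycle, necessarily all of $J$. Then $J\setminus u$ would be a path with a multiple arrow, and a proper subpath of $J$ would contain both that arrow and $u$.

Let $u'$ be the neighbor of $u$ in $J$. By Lemma 3.3(3),
$$y_u=c,\qquad y_j=0\ \text{ for all other successors $j$ of $u$ in $J$}.\tag{2}$$

**Lemma 4.8.** *Suppose $u$ lies on a cycle of $A$, and let $C$ be a shortest one. If $C\notin\mathcal W$, then $J$ consists of a window $H$ adjacent to $\ell$ and a path $u=u_1,\dots,u_t$ whose vertices have exactly two neighbors in $A$. Either $C=A$ and $|H|=2$, or $C$ is affine and $|H|\le4$.*

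*Proof.* The cycle contains $u'$ and $\ell$. If $C=A$, then $J$ is a path, and we let $H$ be a multiple arrow in it.

Otherwise $C$ is affine and misses one vertex $g$. As $A$ is not over-extended, at least two arrows join $g$ to $C$. By minimality of $C$, their ends lie among three consecutive vertices of $C\setminus u$. At least two of them end in $C\setminus\ell$, since otherwise $J$ has type $A$ or $D$. Let $H$ consist of $g$ and the segment of $C\setminus\ell$ spanned by its neighbors.

In both cases, (∗) shows that $H$ contains the end of $C\setminus\ell$ opposite to $u$. ∎

Contracting $i\to k\to j$ adds the $k$th entry of a vector to the $j$th if it is greater than zero, and to the $i$th otherwise. So it annihilates only multiples of $e_i-e_k$ and $e_k-e_j$. In particular, no nonzero vector is annihilated by each of two contractions at non-adjacent vertices.

**Lemma 4.9.** *The following cannot both hold.*

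1. *$R$ vanishes at a vertex $k$ lying on a cycle or a multiple arrow.*
2. *For each further summand of $M(x)$, some contraction keeps $y$ bad and does not annihilate the index of that summand.*

*Proof.* By the second condition and Lemmas 3.2 and 3.4(1), $M(x)=R$. Then $M(x|_{A\setminus k})=R$ is indecomposable, and it is transjective by (III). So reflections of $A\setminus k$ turn $x|_{A\setminus k}$ into a unit vector, making $r$ a leaf. Thus $h(Q\setminus k)=h(A\setminus k)<h(A)$, contradicting the choice of $A$. ∎

We will check badness after a contraction as follows.

> (∗∗) Suppose that the contraction $A'$ leaves unchanged an inactive window $F$ and the entries of $y$ on it. Suppose also that $A'\setminus\ell$ is connected and non-Dynkin, and that its projective $P_u$ is supported in $F$ with $y(P_u)>0$. Then $y$ is bad on $A'$.

Indeed, if $y$ were good on $A'$, its positive part would vanish on $F$ and its negative part would be $\le0$ on $P_u$, by Lemma 3.3.

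**Proposition 4.10.** *Case (III) does not occur.*

*Proof.* Since $\ell$ is the only sink, every vertex has a directed path to $\ell$. We distinguish three cases.

**Case 1: the only neighbor of $\ell$ is $u$, or $u\to u'$ and all neighbors of $\ell$ lie in $\{u,u'\}$.**

By Lemma 4.6, $y=ce_u-se_\ell$. So $R$ is supported on the set $F$ of successors of $u$, which is $\{u,\ell\}$ or $\{u,u',\ell\}$. If $F$ is Dynkin, it is a directed path, and $y(P_u)\le0\le y(I_\ell)$ gives $c=s$. In that case $F\ne\{u,\ell\}$, since otherwise mutation at $\ell$ would turn $y$ into $ce_\ell$. So either $F$ is an inactive window, or $F=(u\to u'\to\ell)$ and $R$ is thin on $\{u,u'\}$.

Follow the path $u=u_1,\dots,u_t,z$ in $J$ to the first vertex $z$ incident with at least three arrows of $J$. The neighbors of $z$ in $J$ that are off the path point toward $z$.

Suppose two of them form a fork. Let $W$ consist of the path, the fork, and $\ell$. It is proper, as $J$ is not Dynkin.

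- If $F$ is a window, then $W\in\mathcal W$. The thin module $N$ on the path has $\langle\mathbf 1_W,N\rangle=-1$, so it is not preinjective by (F6). As $y(N)=c$, the window $W$ is active, a contradiction.
- Otherwise $W$ has type $\tilde D$ and $\langle R,\delta\rangle=0$. So $R$ is regular over $W$, contradicting (III).

Hence $z$ lies on a triangle or a multiple arrow $H$ off the path. By (∗), $J=H\cup\{u_1,\dots,u_t\}$, so $t\ge6$.

Contracting either $u_3$ or $u_5$ keeps $y$ bad. If $F$ is a window, this follows from (∗∗). Otherwise $R$ is projective over $A'\setminus\ell$, hence not preinjective over $A'$. It is not preprojective either, since $y(\mathbf 1_{A'\setminus u})<0$. As $R$ vanishes on $H$, Lemma 4.9 gives a contradiction.

**Case 2: $u'\to u$, and $\ell$ has a neighbor other than $u$.**

Here $u\to\ell$, so $u$ lies on a cycle. Let $C$ be a shortest one. We have $\langle\mathbf 1_C,S_u\rangle=0$, so $S_u$ is not preinjective over $C$ by (F6). Since $y(S_u)=c$, it follows that $C\notin\mathcal W$. Lemma 4.8 applies, with $t\ge5$.

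The module $R$ vanishes at $u'$. Indeed, $M^+=S_u^c$, and a summand $Y$ of $M^-$ with $Y_{u'}\ne0$ would satisfy $Y\leadsto I_{u'}=\tau^2P_{u'}\leadsto\tau P_u$ over $J$.

The path $u_1,\dots,u_t$ contains no sink of $A$, and hence at most one source. Contracting a non-source among $u_3,\dots,u_{t-1}$ keeps $y$ bad, by (∗∗) with $F=H\cup\{\ell,u\}$.

If $C=A$, then $t\ge7$, and there are two non-adjacent choices. If $C\ne A$, any choice will do. For an arrow $i\to j$ of the affine cycle $C$, the vector $e_i-e_j$ is the index of an indecomposable of defect zero. It is thus bad on $C$, so no summand of $M(x)$ has a positive multiple of it as index. In both cases Lemma 4.9 gives a contradiction.

**Case 3: $u\to u'$, and $\ell$ has a neighbor outside $\{u,u'\}$.**

Put $b=b_{u\ell}\ge0$. Both $I=J\setminus u$ and $K=A\setminus u$ are windows. Let $y'$ be the mutation of $y$ at the source $u$. Then $y'_\ell=bc-s$ and $(y'|_I)^+=ce_{u'}$. So for some integer $\theta$,
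$$(y'|_K)^+=ce_{u'}-\theta e_\ell .$$

*Step 1: we cannot have $c\le s\le bc$.* Otherwise $b\ge1$, and $u$ together with a shortest directed path from $u'$ to $\ell$ forms a chordless cycle $C$. It contains $p\ge b+1$ paths from $u$ to $\ell$. By (2), $y|_C=ce_u-se_\ell$. The corresponding dimension vector $d$ has
$$\langle d,d\rangle=c^2+s^2-pcs\le0,$$
so $M(y|_C)$ is not rigid.

Hence $C=A$. By (∗), $J$ is then a path whose only multiple arrow is the last one. Contracting its third vertex changes neither $h(A)$ nor the number $\langle d,d\rangle$. By Lemma 3.4(2), the resulting minor of $Q$ has $h<h(A)$. It has $m$ vertices, which contradicts the choice of $A$.

*Step 2: the shape of $A$.* If $\theta=0$, Lemma 3.3(3) gives $y'_\ell=0$, so $s=bc\ge c$. Thus $\theta\ne0$ by Step 1.

It follows that no window $L\subset A\setminus\{u,u'\}$ contains $\ell$. Indeed, $L$ is inactive, and so is $L\cup u$ when $b>0$. So $L$ stays inactive after the mutation at $u$, which would force $\theta=0$.

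If a window in $I$ avoided $u'$, then by (∗) the quiver $A\setminus\{u,u'\}$ would be such an $L$. So, by (∗) again, $I$ is the only window properly contained in $J$. Hence $J$ is hyperbolic, $I$ is one of the five affine quivers in (F6), and $\delta_{u'}=1$.

The connected quiver $(I\setminus u')\cup\ell$ is Dynkin. So exactly one arrow joins $I\setminus u'$ to $\ell$, say $w\to\ell$. The list of Dynkin diagrams shows that $\delta_w=1$.

*Step 3: $\theta<0$ is impossible.* Sign-coherence would give $s<bc$, so $b\ge1$, and then $s<c$ by Step 1. Let $C$ be a shortest cycle through $u$. By Lemma 4.8 and Step 2, $C\in\mathcal W$.

If $u'$ is adjacent to $\ell$, then $C=\{u,u',\ell\}$ and (2) applies. Otherwise $w$ is a successor of $u$, and $y^-=0$ by Lemma 4.6. Either way $y(\mathbf 1_C)=c-s>0$. So $C$ is active, a contradiction.

*Step 4: $\theta>0$ is impossible.* Mutating $K$ at its sink $\ell$ keeps $ce_{u'}-\theta e_\ell$ positive. Restricting to $I$ gives a positive vector $c'e_{u'}-\theta e_w$. Evaluating it on $\delta$ gives $c'>\theta$. Evaluating it on the injective at $w$ shows that $I$ has a directed path from $u'$ to $w$.

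If this path were unique, the generic object would have the summand $P_{u'}/P_w$, which has defect zero and is not preprojective. So $I$ has type $\tilde A_7$ and consists of two directed paths from $u'$ to $w$. The shorter has at most three arrows, since $(I\setminus u')\cup\ell$ is Dynkin.

Let $g_1$ and $g_2$ be the first and last interior vertices of the longer path. Let $W$ consist of the shorter path and $u,\ell,g_1,g_2$. It has at most 8 vertices, so $W\in\mathcal W$. Let $\xi$ be 2 on the shorter path and 1 on the rest of $W$. It satisfies the hypothesis for strictness in (F6).

The thin module $N$ on $u$, $g_1$, and the shorter path has $\langle\xi,N\rangle=0$. So $N$ is not preinjective. But $y(N)=c$ by (2), so $W$ is active. This is the final contradiction. ∎

### 4.6. Proof of Theorem 2.4

(1) One direction is Theorem 2.3. Conversely, a non-mutation-acyclic minor with fewest vertices is critical. By Propositions 3.5, 4.2, 4.3, and 4.10, it has at most 10 vertices.

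(2) Let $Q$ be the double of the star $\tilde E_8$, centered at its branch vertex. It has 10 vertices and is non-mutation-acyclic by Lemma 4.1. It is the quiver $E_8^{(1,1)}$ of the squid tilting sheaf on the weighted projective line of type $(2,3,6)$, and every member of $[Q]$ is the quiver of a cluster in the corresponding cluster category [BKL].

Let $E$ be a summand of such a cluster. An autoequivalence takes $E$ to an exceptional torsion sheaf [LM], and a twist then makes it a summand of the squid. Deleting that summand leaves a squid of domestic type and possibly a path, and this quiver is mutation-acyclic. So the Calabi–Yau reduction at $E$ has a cluster with acyclic quiver. By [KR], it is the cluster category of an acyclic quiver, and all its clusters have mutation-acyclic quivers. Hence $Q$ is critical.

(3) The hypothesis passes to minors, so suppose $Q$ is critical with $n\ge5$. Proposition 3.5 holds for every $n$. Case (I) would give a non-mutation-acyclic triangle, and case (II) an arrow of weight one.

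In case (III), $A$ has no leaf, so the beginning of the proof of Proposition 4.4 provides a regular summand. Apply Lemma 4.5, whose proof does not use $m\ge10$, to the family of all windows. Every vertex of $J$ lies on a multiple arrow, which is a window properly contained in $J$ and hence inactive. So $y^+=0$, although $J$ is active. This contradiction gives $n\le4$.

The last assertion holds because mutation preserves common factors of the weights. ∎

## 5. Conclusion

Mutation-acyclicity is determined by the minors on at most 10 vertices. The bound coincides with the one for mutation-finiteness in [FeST], although that theorem inspects a single quiver and ours inspects the whole mutation class.

Theorem 2.4 bounds the size of the critical quivers but does not list them. Those of rank 3 are given by Theorem 2.3, so a complete list of forbidden minors now requires only ranks 4 through 10. Since mutation classes are usually infinite, the theorem is also not by itself a decision procedure.

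## References

- [AHJL1] K. T. K. Armstrong-Williams, E. Hirst, B. Jackson, K.-H. Lee, *Machine learning mutation-acyclicity of quivers*, arXiv:2411.04209.
- [AHJL2] K. T. K. Armstrong-Williams, E. Hirst, B. Jackson, K.-H. Lee, *Mutation-acyclicity in rank four is decidable but not semialgebraic*, arXiv:2610.36179.
- [ABS] I. Assem, T. Brüstle, R. Schiffler, *Cluster-tilted algebras as trivial extensions*, Bull. Lond. Math. Soc. 40 (2008).
- [BKL] M. Barot, D. Kussin, H. Lenzing, *The cluster category of a canonical algebra*, Trans. Amer. Math. Soc. 362 (2010).
- [BBH] A. Beineke, T. Brüstle, L. Hille, *Cluster-cyclic quivers with three vertices and the Markov equation*, Algebr. Represent. Theory 14 (2011).
- [BMR] A. Buan, B. Marsh, I. Reiten, *Cluster mutation via quiver representations*, Comment. Math. Helv. 83 (2008).
- [BMRRT] A. Buan, B. Marsh, M. Reineke, I. Reiten, G. Todorov, *Tilting theory and cluster combinatorics*, Adv. Math. 204 (2006).
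- [CK] P. Caldero, B. Keller, *From triangulated categories to cluster algebras II*, Ann. Sci. École Norm. Sup. 39 (2006).
- [C+] L. Carbone et al., *Classification of hyperbolic Dynkin diagrams, root lengths and Weyl group orbits*, J. Phys. A 43 (2010).
- [DK] R. Dehy, B. Keller, *On the combinatorics of rigid objects in 2-Calabi–Yau categories*, Int. Math. Res. Not. (2008).
- [DF] H. Derksen, J. Fei, *General presentations of algebras*, Adv. Math. 278 (2015).
- [FeST] A. Felikson, M. Shapiro, P. Tumarkin, *Skew-symmetric cluster algebras of finite mutation type*, J. Eur. Math. Soc. 14 (2012).
- [FoST] S. Fomin, M. Shapiro, D. Thurston, *Cluster algebras and triangulated surfaces I*, Acta Math. 201 (2008).
- [FZ] S. Fomin, A. Zelevinsky, *Cluster algebras II: finite type classification*, Invent. Math. 154 (2003).
- [GL] W. Geigle, H. Lenzing, *Perpendicular categories with applications to representations and sheaves*, J. Algebra 144 (1991).
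- [H1] D. Happel, *Hochschild cohomology of finite-dimensional algebras*, Lecture Notes in Math. 1404 (1989).
- [H2] D. Happel, *A characterization of hereditary categories with tilting object*, Invent. Math. 144 (2001).
- [IY] O. Iyama, Y. Yoshino, *Mutation in triangulated categories and rigid Cohen–Macaulay modules*, Invent. Math. 172 (2008).
- [Ka] V. Kac, *Infinite root systems, representations of graphs and invariant theory*, Invent. Math. 56 (1980).
- [KR] B. Keller, I. Reiten, *Acyclic Calabi–Yau categories*, Compos. Math. 144 (2008).
- [Ke] O. Kerner, *Representations of wild quivers*, CMS Conf. Proc. 19 (1996).
- [LM] H. Lenzing, H. Meltzer, *Sheaves on a weighted projective line of genus one, and representations of a tubular algebra*, CMS Conf. Proc. 14 (1993).
- [PT] J. A. de la Peña, M. Takane, *Spectral properties of Coxeter transformations and applications*, Arch. Math. 55 (1990).
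- [P] P.-G. Plamondon, *Generic bases for cluster algebras from the cluster category*, Int. Math. Res. Not. (2013).
- [R1] C. M. Ringel, *The spectral radius of the Coxeter transformations for a generalized Cartan matrix*, Math. Ann. 300 (1994).
- [R2] C. M. Ringel, *Cluster-additive functions on stable translation quivers*, J. Algebraic Combin. 36 (2012).
- [Se1] A. Seven, *Cluster algebras and semipositive symmetrizable matrices*, Trans. Amer. Math. Soc. 363 (2011).
- [Se2] A. Seven, *Cluster algebras and symmetric matrices*, Proc. Amer. Math. Soc. 143 (2015).
- [ST] D. Speyer, H. Thomas, *Acyclic cluster algebras revisited*, in Algebras, Quivers and Representations, Abel Symp. 8 (2013).
- [St] H. Strauss, *On the perpendicular category of a partial tilting module*, J. Algebra 144 (1991).
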